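# The Complexity of Realizing Optimal Edge Sets in Fisher's Linear Market

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Fisher market with generic linear utilities, the pairs $(i,j)$ such that buyer $i$ purchases good $j$ form a forest, the optimal edge set. We ask which sequences of forests can occur as new buyers join the market. Let $n$ be the number of buyers and goods. Any single forest covering all nodes occurs, with equal budgets and integral utilities at most $n^2$. For two forests and equal budgets, we show that the question is complete for the existential theory of the reals, and that the integral utilities required in the worst case have magnitude $2^{2^{\Theta(n)}}$. If the budgets may be chosen freely, two forests can be tested in linear time. For three forests the question is again complete, even if each buyer purchases one good and one buyer joins at each step. Consequently, although equilibria can be computed in strongly polynomial time, the data cannot in general be rounded to polynomial length while preserving the optimal edge sets of all submarkets.

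## 1 Introduction

Fisher's market model dates from 1891 [3]. Buyers with fixed budgets compete for divisible goods, and prices must be set so that all money is spent and all goods are sold. For linear utilities, Eisenberg and Gale [7] described the equilibrium by a convex program. Devanur et al. [6] found a combinatorial polynomial time algorithm, and Orlin [16] found a strongly polynomial one.

Orlin's algorithms work by identifying the *optimal edge set*, the forest that records who buys what. Prices and allocations are then read off from this forest. To remove the budgets from a running time bound, he also considers the markets Problem$(k)$ formed by the first $k$ buyers, and passes from one of them to a later one [16, Section 3.7].

We ask which forests these markets can have. Suppose that an observer sees who buys what, before and after some buyers arrive, but sees no prices or quantities. Is the record consistent with a linear Fisher market? If so, how large must the numbers in that market be?

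For the transportation problem, such questions have short answers. The optimality of a spanning tree is expressed by linear inequalities in the data. The rounding theorem of Frank and Tardos [8] replaces any data by integers of polynomial length that satisfy the same inequalities, for all subproblems at once. Fisher's market has rational solutions, supported on forests and found by a flow scaling algorithm, so one might expect the same behavior. We show instead that two forests can encode a system of strict polynomial inequalities.

### 1.1 A formal description of the problem

There is a set $B=\{1,2,\dots\}$ of buyers and a set $G$ of goods, with $n=|B|+|G|$. Buyer $i$ has a budget $e_i>0$ and utilities $U_{ij}\ge0$, not all zero. For positive prices $p$, put $\alpha_i(p)=\max_j U_{ij}/p_j$. The pairs $(i,j)$ attaining the maximum form the set $E(p)$ of *equality edges*. Let $x_{ij}\ge 0$ be the money that $i$ spends on $j$. The solution $(p,x)$ is *optimal* if

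i. $\sum_j x_{ij}=e_i$ for each buyer $i$;

ii. $\sum_i x_{ij}=p_j$ for each good $j$;

iii. the support of $x$ is contained in $E(p)$.

Optimal prices are unique [7]. Hence $x$ is unique whenever $E(p)$ is a forest.

Problem$(k)$ is the market with buyers $1,\dots,k$ and all of the goods. We number the buyers in order of arrival and, unlike [16], do not require them to be sorted by budget.

A *pattern* is a sequence of forests $H_1,\dots,H_t$ with indices $k_1<\dots<k_t=|B|$, where $H_s\subseteq\{1,\dots,k_s\}\times G$ covers every buyer and good of Problem$(k_s)$. The data $(e,U)$ *realize* the pattern if each Problem$(k_s)$ has an optimal solution $(p,x)$ in which $x$ has support $H_s$ and $E(p)=H_s$. They *weakly realize* it if we drop the requirement $E(p)=H_s$, and so allow ties. *Equal budgets* means $e_i=1$ for all $i$. *Free budgets* means that $e$ may be chosen along with $U$.

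The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is contained in PSPACE; see [13, 17].

### 1.2 Other results

Végh [19] gave a second strongly polynomial algorithm for the linear Fisher market, and Garg and Végh [10] gave one for linear exchange markets. Like [16], these algorithms reveal optimal edges one after another.

Brown and Matzkin [4] asked when observed prices, incomes and total endowments are consistent with equilibrium for some concave utilities. Cherchye et al. [5] showed that this test is NP-complete. Kalyanaraman and Umans [12] proved NP-completeness for a related question about stable matchings. Garg et al. [9] showed that the existence of an equilibrium in an exchange market with Leontief utilities is $\exists\mathbb R$-complete. In our setting the utilities are linear, and each market has an equilibrium that is easy to compute. We know of no earlier result on the realizability of patterns.

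The model for our results is the work of Mnëv [15] and Shor [18] on realizing order types of planar point sets, together with the doubly exponential bound of Goodman et al. [11]. We borrow two devices from that literature. Multiplication can be expressed through addition and inversion (Abrahamsen et al. [1]), and it suffices for a gadget to work in a small neighborhood of one point (see Miltzow and Schmiermann [14]).

### 1.3 Contributions of this paper

Our main result is that deciding whether two forests can be realized with equal budgets is $\exists\mathbb R$-complete (Theorem 4.2). We also prove the following.

i. With equal budgets, some realizable pairs of forests require integral utilities of magnitude $2^{2^{\Omega(n)}}$ (Theorem 4.3). For any fixed number of forests, $2^{2^{O(n)}}$ suffices (Theorem 3.3).

ii. With free budgets, the realizable pairs have a simple description that can be tested in linear time. Integers with $O(n\log n)$ bits suffice (Theorem 3.1).

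iii. With free budgets, the problem for three forests is $\exists\mathbb R$-complete, and integral budgets and utilities may both have to be doubly exponential. This holds for three consecutive markets in which every buyer purchases a single good (Theorem 5.1).

iv. If integral utilities are given and only the budgets are sought, the problem is solvable in polynomial time for any number of forests. The budgets can be rounded to $O(n^3\log(2U_{max}))$ bits (Theorem 3.2).

A single market can always be replaced by a small one after it has been solved. Items (i) and (iii) rule out a rounding that serves several submarkets at once, as the rounding of [8] does for the transportation problem.

### 1.4 Overview of the construction for two markets

Let $\rho_j$ be the factor by which the price of good $j$ rises between the two markets. These ratios serve as variables. A buyer who moves from $j$ to $k$ forces $\rho_j\ge\rho_k$. A newcomer who divides one unit of money among three goods fixes the sum of their ratios. A buyer who divides one unit between two goods, and then abandons them, fixes the sum of their reciprocals. Sums and reciprocals generate all polynomials.

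The buyers who make the comparisons also spend money, and a forest cannot force these amounts to be small. We arrange that this spending can only make a constraint harder to satisfy.

### 1.5 Overview of the construction for three markets

Free budgets provide no unit of money. With three markets, however, the same budgets can determine one price ratio at the first step and a different ratio at the second step. Around a cycle of buyers the budgets cancel, leaving an equation between products of ratios. A buyer who stays at a good adds 1 to its ratio. These two operations are again sufficient.

## 2 Preliminaries

A set used as a subscript denotes a sum. Thus $e_S$ is the total budget of the buyers in $S$, and $p_S$ is the total price of the goods in $S$.

A single forest $H$ is always realizable with equal budgets. Let each buyer divide her unit among her edges in positive multiples of $1/n$, and let $p_j$ be the total spent on $j$. Take $U_{ij}=np_j\le n^2$ on $H$, and $U_{ij}=0$ elsewhere.

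### 2.1 Price ratios

Let $(p,x)$ and $(p',x')$ be optimal solutions, with positive prices, of an earlier and a later market. The buyers of the earlier market are *old*, and the others are *newcomers*. Put $\rho_j=p'_j/p_j$ for each good, and $\rho_i=\alpha_i(p)/\alpha_i(p')$ for each old buyer. The next lemma collects standard facts.

**Lemma 2.1** *Let $i$ be an old buyer.*

*i. If $(i,j)\in E(p)$, then $\rho_j\ge\rho_i$, with equality exactly when $(i,j)\in E(p')$.*

*ii. If $(i,k)\in E(p')$, then $\rho_i\ge\rho_k$, with equality exactly when $(i,k)\in E(p)$.*

*iii. Every good and every old buyer has $\rho\ge1$.*

**Proof.** For (i), we have $\alpha_i(p')\ge U_{ij}/p'_j=\alpha_i(p)/\rho_j$. Part (ii) is symmetric.

For (iii), let $S$ be the set of goods of minimum ratio, and let $T$ be the set of buyers who spend on $S$ in $x$. By (i) and (ii), the buyers in $T$ spend only on $S$ in $x'$. Hence $p_S\le e_T\le p'_S$, and the minimum ratio is at least 1. The claim for buyers follows from (ii). ■

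**Lemma 2.2** *Let $(H,H')$ be a pattern. Let $x,x'\ge0$ have supports $H,H'$, with each old buyer spending the same total in both. Let $p_j,p'_j$ be the totals spent on $j$, and let $\rho_j=p'_j/p_j$. Suppose that each old buyer $i$ has a number $r_i>0$ such that $\rho_j>r_i$ for $(i,j)\in H\setminus H'$, $\rho_j=r_i$ for $(i,j)\in H\cap H'$, and $\rho_j<r_i$ for $(i,j)\in H'\setminus H$. Then the pattern has a realization with optimal solutions $(p,x)$ and $(p',x')$.*

**Proof.** Let the budgets be the totals spent. Put $U_{ij}=r_ip_j$ on $H$, $U_{ij}=p'_j$ on $H'$, and $U_{ij}=0$ elsewhere. The definitions agree on $H\cap H'$.

At prices $p$, the edges of an old buyer $i$ have utility per unit of money equal to $r_i$ on $H$, and equal to $\rho_j<r_i$ on $H'\setminus H$. At prices $p'$, this quantity is 1 on $H'$, and $r_i/\rho_j<1$ on $H\setminus H'$. ■

### 2.2 Basic solutions

We write out the basic solution of [16]. Let $H$ be a forest covering a market, with $U>0$ on $H$. For a good $j$ in a component $K$, let $w_j$ be the product, over the buyers $i\in K$, of the utility on the first edge of the path from $i$ to $j$. If $(i,j),(i,k)\in H$, then $w_j/w_k=U_{ij}/U_{ik}$. So an optimal solution with support $H$ satisfies

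$$p_j=e_Kw_j/w_K,\qquad x_{ij}=e_S-p_S, \tag{1}$$

where $S$ is the part of $K$ containing $i$ after the edge $(i,j)$ is deleted.

Conversely, (1) satisfies the first two optimality conditions. It is therefore optimal, with support and equality graph $H$, exactly when

$$e_Sw_K-e_Kw_S>0\quad\text{for all }(i,j)\in H, \tag{2}$$

$$U_{ij}e_Lw_kw_K-U_{ik}e_Kw_jw_L>0\quad\text{for all }(i,j)\in H,\ (i,k)\notin H. \tag{3}$$

Here $L$ is the component containing $k$. Each left side is linear in $e$, has degree at most $2n+2$, and is a signed sum of at most $2n^2$ monomials. In particular, realizability belongs to $\exists\mathbb R$, with equal or with free budgets.

### 2.3 Bracketing

Our gadgets impose only strict inequalities. We therefore replace each intermediate value of a calculation by a lower and an upper bound, as in interval arithmetic.

Fix an open interval $\Omega$ and some continuous operations with arguments in $\Omega$, each increasing or decreasing in each argument. A formula built from these operations is *defined* at a point if all its subformulas have values in $\Omega$. Repeated subformulas are counted once.

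Let $\Sigma$ be a system of inequalities $F>F'$ or $F>0$, where $F,F'$ are formulas. Its *bracketed system* is formed as follows. For a variable $f$, put $f^-=f^+=f$. For every other subformula $f=\phi(f_1,\dots,f_d)$, introduce variables $f^-,f^+$ and the constraints

$$f^-<\phi(\cdots),\qquad f^+>\phi(\cdots).$$

In the first constraint, use $f_l^-$ in the increasing arguments and $f_l^+$ in the decreasing arguments. In the second, do the reverse. Finally, replace $F>F'$ by $F^->F'^+$, and $F>0$ by $F^->0$.

**Lemma 2.3**

*i. If a solution of the bracketed system has all coordinates in $\Omega$, then the formulas of $\Sigma$ are defined at its original variables, and $\Sigma$ holds there.*

*ii. If, at a solution of $\Sigma$, all variables and subformulas lie in an open interval $\Omega_0\subseteq\Omega$, then it extends to a solution of the bracketed system with all coordinates in $\Omega_0$.*

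**Proof.** For (i), monotonicity and induction show that the value of each subformula $f$ lies in $[f^-,f^+]\subseteq\Omega$.

For (ii), define $f^-$ and $f^+$ recursively so that their two constraints hold with slack $\eta$. As $\eta\to0$, both tend to the value of $f$. A small $\eta>0$ gives the required solution. ■

### 2.4 Three known results

**Order types** [15, 18]; see also [13]. Given a list of triples $(a,b,c)$, it is $\exists\mathbb R$-complete to decide whether there are points $(X_a,Y_a)$ in the plane such that each listed triple is counterclockwise, that is,

$$X_aY_b+X_bY_c+X_cY_a>X_bY_a+X_cY_b+X_aY_c. \tag{4}$$

Solutions of (4) may be translated, and scaled by any positive factor.

**Rounding** [8]. Given $e\in\mathbb Q^d$ and a positive integer $N$, one can find in polynomial time a vector $\bar e\in\mathbb Z^d$ with $\|\bar e\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $b\cdot e$ and $b\cdot\bar e$ have the same sign for all $b\in\mathbb Z^d$ with $\|b\|_1<N$.

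**The ball theorem** [2, Theorem 4.1.1]; see [13, Section 3]. A nonempty semialgebraic subset of $\mathbb R^d$, defined by integer polynomials of bounded degree with bounded coefficients, contains a point of norm at most $2^{2^{O(d)}}$.

## 3 Easy cases and upper bounds

### 3.1 Two markets with free budgets

For a pattern $(H,H')$, form a network on $B\cup G$ with an arc $j\to i$ for each $(i,j)\in H$, and an arc $i\to j$ for each $(i,j)\in H'$. An arc is *changed* if its edge lies in only one of the two forests.

**Theorem 3.1** *A pattern $(H,H')$ is realizable with free budgets if and only if no changed arc lies on a directed cycle, and every changed arc lies on a directed path that starts at a newcomer. This can be tested in $O(n)$ time. A realizable pattern has an integral realization whose numbers have $O(n\log n)$ bits.*

**Proof of necessity.** No arc enters a newcomer. By Lemma 2.1, $\rho$ is nonincreasing along the arcs between other nodes, and strictly decreasing along the changed ones. This gives the first condition.

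Let $S$ be the set of nodes that cannot be reached from the newcomers. No arc enters $S$, so $p'_S\le e_S\le p_S$. By Lemma 2.1(iii), every good in $S$ has $\rho=1$. Each buyer in $S$ is entered by an arc from such a good, so she also has $\rho=1$. A changed arc with its tail in $S$ would have a head with $\rho<1$, which is impossible. ■

**Proof of sufficiency and of the bounds.** Call the components of $H\cap H'$, on the old buyers and the goods, *pieces*. An isolated node counts as a piece. The changed arcs form an acyclic network on the pieces and newcomers.

A piece that cannot be reached from a newcomer meets no changed arc, and we give its nodes $\rho=1$. Number the other pieces $K_1,K_2,\dots$ so that arcs go from higher to lower numbers. Give the nodes of $K_l$ the value $\rho=1+l/(3n^2)$.

We define a positive flow $y$ on the changed arcs by treating $K_1,K_2,\dots$ in turn. When we reach $K_l$, the flow leaving it is known. For each good $j\in K_l$, let $p_j$ be its number of edges in $H\cap H'$ plus the flow on changed arcs leaving $j$. Then $p_j>0$. Divide the amount

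$$(\text{flow leaving }K_l)+\sum_{j\in K_l\cap G}(\rho_j-1)p_j$$

equally among the changed arcs entering $K_l$. There is at least one such arc. The amount is positive, because a piece without goods is a single buyer with a changed arc leaving her. In an unreachable piece, let $p_j$ be the degree of $j$.

Extend $y$ to a signed flow on the tree of each piece, measured from buyers to goods, so that each old buyer has net inflow 0 and each good $j$ has net inflow $(\rho_j-1)p_j$. Put $x=y$ on $H\setminus H'$, and $x'=y$ on $H'\setminus H$. On $H\cap H'$, put $x=1$ and $x'=1+y$. Each old buyer spends the same total in $x$ and $x'$, and good $j$ receives $p_j$ and $\rho_jp_j$.

The flow $y$ is acyclic and has value $Y=\sum_j(\rho_j-1)p_j$. Hence $|y|\le Y$ on each edge, and $p_G\le n(1+Y)$. It follows that $Y\le p_G/(3n)\le(1+Y)/3$, and so $Y\le1/2$. Thus $x'>0$ on $H'$, and Lemma 2.2 applies with $r_i=\rho_i$.

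Each piece multiplies the common denominator by at most $3n^3$. So clearing denominators gives data with $O(n\log n)$ bits. The two conditions are tested by one search and one computation of strong components. ■

### 3.2 Given utilities

**Theorem 3.2** *Let $U$ be integral. One can decide in polynomial time whether there is an $e$ such that $(e,U)$ realizes a given pattern. Moreover, any rational $e>0$ can be replaced in polynomial time by an integral $\bar e>0$, whose entries have $O(n^3\log(2U_{max}))$ bits, such that $(e,U)$ and $(\bar e,U)$ realize the same patterns.*

**Proof.** We first check that $U>0$ on the forests. The remaining conditions are (2), (3) and $e>0$. These are strict homogeneous linear inequalities in $e$, so linear programming decides them. For every forest, their coefficient vectors are integral, with $\ell_1$-norm at most $n^2U_{max}^{2n+1}$. Apply the rounding theorem with $N=n^2U_{max}^{2n+1}+1$. ■

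### 3.3 A general upper bound

**Theorem 3.3** *Fix $t$. A realizable pattern of $t$ forests has an integral realization with all numbers at most $2^{2^{O(n)}}$. If it is realizable with equal budgets, the budgets can be kept equal to 1.*

**Proof.** We may set $U_{ij}=0$ outside the forests. Take as unknowns the remaining utilities, the budgets (unless they equal 1), and the prices and positive allocations of the $t$ markets. There are $O(n)$ unknowns.

Realization is expressed by equations and strict inequalities of degree at most 2. The strict inequalities say that the unknowns are positive, and that $U_{ij}p_k-U_{ik}p_j>0$ for the pairs in (3). Add an unknown $Z\ge1$, and replace each inequality $f>0$ by $Zf\ge1$. By the ball theorem there is a solution of norm at most an integer $R=2^{2^{O(n)}}$. We may assume that $R\ge n$.

At this solution every such $f$ is at least $1/R$. The left sides of (2) and (3) equal $x_{ij}w_K$ and $(U_{ij}p_k-U_{ik}p_j)w_Kw_L$, so they are at least $R^{-2n-1}$. Changing each budget and utility by at most $\delta\le1$ changes them by at most $\delta R^{O(n)}$. For a large constant $C$, we may therefore round the data up to multiples of $R^{-Cn}$. Finally, multiply the utilities, and the budgets if they are free, by $R^{Cn}$. ■

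## 4 Two markets with equal budgets

The results of this section rest on the following theorem.

**Theorem 4.1** *Let $F_1,\dots,F_m$ be polynomials obtained from variables $u_1,\dots,u_k$ by a total of $L$ additions, subtractions and multiplications, without constants. In polynomial time one can construct a pattern $(H,H')$ with $O(k+m+L)$ nodes and distinguished goods $v_1,\dots,v_k$ such that the following hold.*

*i. In every weak realization with equal budgets, the numbers $u_l=(3\rho_{v_l}-4)/2$ satisfy $F_1(u)>0,\dots,F_m(u)>0$.*

*ii. Every solution of these inequalities that is sufficiently close to the origin arises in this way from a realization with equal budgets.*

We first simplify the inequalities and describe the pattern. The two parts are proved in Subsection 4.3.

### 4.1 Elementary systems

An *elementary system* consists of constraints of the forms

$$\text{(A)}\quad a+b+c\gtrless0,\qquad\qquad\text{(R)}\quad(1+a)(1+b)\gtrless1.$$

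Here $a,b,c$ are variables, not necessarily distinct, and $\gtrless$ stands for either $>$ or $<$.

On $\Omega=(-1,\infty)$, consider the constant $0$ and the decreasing operations $-a-b$, $-a/2$ and $I(a)=-a/(1+a)$. The linear ones give negation, addition and halving. Since $I(a)+I(-a)=2a^2/(1-a^2)$, we also obtain

$$a^2=-I\Big(\frac{I(a)+I(-a)}2\Big),\qquad ab=\frac{(a+b)^2-a^2-b^2}2.$$

Thus the $F_l$ can be written as formulas with $O(k+L)$ subformulas in all. These formulas agree with the polynomials wherever they are defined. Every subformula vanishes at the origin and is continuous near it.

The bracketed system of $F_1>0,\dots,F_m>0$ is elementary. Indeed, $c\gtrless0$, $c\gtrless-a-b$ and $c\gtrless-a/2$ are the constraints (A) on $(c,c,c)$, $(a,b,c)$ and $(a,c,c)$. For $a>-1$, the inequality $c\gtrless I(a)$ is the constraint (R) on $(a,c)$.

For each variable $a$ of this system, put $X_a=(4+2a)/3$. We have the identity

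$$\frac32-\frac1{X_a}-\frac1{X_b}=\frac32\cdot\frac{(1+a)(1+b)-1}{(2+a)(2+b)}.$$

So on $\Omega$ the two kinds of constraint become

$$\text{(A)}\quad X_a+X_b+X_c\gtrless4,\qquad\qquad\text{(R)}\quad\frac32\gtrless\frac1{X_a}+\frac1{X_b}. \tag{5}$$

### 4.2 The pattern

We write $(J\mid J')$ for a buyer whose goods are $J$ in $H$ and $J'$ in $H'$. She is a newcomer if $J=\emptyset$. An *anchor* of a good $j$ is a buyer $(j\mid j)$.

A *low good* has four anchors and one further edge, which is in $H'$. A *high good* $h$ has two buyers $(\emptyset\mid h)$ and one further edge, which is in $H$. With equal budgets, a low good has $\rho\le5/4$, and a high good has $\rho\ge2$. Below, $d$ always denotes a new low good, and $h$ a new high good.

A *link* from a good $j$ to a good $j'$ is a buyer $(j,h\mid j',d)$. By Lemma 2.1, it forces $\rho_j\ge\rho_{j'}$.

The pattern consists of the following parts.

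i. For each variable $a$, there is a good $v_a$ with one anchor, and a buyer $(\emptyset\mid v_a,d)$.

ii. For each constraint (A), there are goods $g_1,g_2,g_3$ with one anchor each, and a *splitter* $(\emptyset\mid g_1,g_2,g_3)$.

iii. For each constraint (R), there are goods $g_1,g_2$, each with one anchor and one buyer $(\emptyset\mid g_l)$, and a *splitter* $(g_1,g_2\mid d)$.

iv. Let $a$ be the $l$-th variable of a constraint. If the constraint has the sign $<$, there is a link from $g_l$ to $v_a$. If it has the sign $>$, there is a link from $v_a$ to $g_l$.

Every good is covered in both $H$ and $H'$. To see that these are forests, we remove nodes of degree at most one. First remove the buyers with a single edge, then the low and high goods, and then the links and the remaining buyers of (i). Only splitters can remain among the buyers, and their sets of goods are disjoint. So there is no cycle.

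### 4.3 Proof of Theorem 4.1

**Proof of part (i).** Take a weak realization with equal budgets. For each variable put $X_a=\rho_{v_a}$, that is, $a=(3\rho_{v_a}-4)/2$. By Lemma 2.1(iii), $a\ge-1/2$, so $a\in\Omega$. By Lemma 2.3(i), it suffices to verify (5).

Fix a constraint. Write $X_l$ for the value belonging to its $l$-th variable, and $p_l,p'_l$ for the prices of $g_l$. Each link spends a positive amount on each of its edges. There are four cases.

*Constraint (A) with sign $<$.* Here $p_l>1$ and $\sum p'_l=4$. The links give $X_l\le p'_l/p_l<p'_l$. Hence $\sum X_l<4$.

*Constraint (A) with sign $>$.* Here $p_l=1$ and $\sum p'_l=4+\tau$, where $\tau>0$ is the amount that the three links spend on $g_1,g_2,g_3$. The links give $X_l\ge p'_l$. Hence

$$X_1+X_2+X_3\ge4+\tau>4. \tag{6}$$

*Constraint (R) with sign $<$.* Here $p'_l=2$ and $p_1+p_2>3$. The links give $1/X_l\ge p_l/2$. Hence $1/X_1+1/X_2>3/2$.

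*Constraint (R) with sign $>$.* Here $p'_l>2$ and $p_1+p_2=3$. The links give $1/X_l\le p_l/p'_l<p_l/2$. Hence $1/X_1+1/X_2<3/2$. ■

**Proof of part (ii).** Near the origin, all subformulas lie in $(-1/20,1/20)$. By Lemma 2.3(ii), the given solution extends to a solution of the elementary system with all coordinates in that interval. Then each $3X_a/4$ lies between $39/40$ and $41/40$.

For each constraint, choose $\lambda>0$ so that the numbers $Y_l=\lambda X_l$ satisfy its line of (5) with equality. Then $\lambda>1$ if the sign is $<$, and $\lambda<1$ if the sign is $>$. Also $40/41<\lambda<40/39$, and hence $5/4<Y_l<3/2$.

We now specify the spending. A buyer with a single good spends 1 on it. The splitter of (A) spends $Y_l-1$ on $g_l$. The splitter of (R) spends $2/Y_l-1$ on $g_l$ in the first market. In both cases these amounts are positive and sum to 1.

A link $(j,h\mid j',d)$ spends $\epsilon$ on $j$ and $1-\epsilon$ on $h$ in the first market. It spends $\epsilon$ on $j'$ and $1-\epsilon$ on $d$ in the second. The buyer $(\emptyset\mid v_a,d)$ spends on $v_a$ the amount that makes $\rho_{v_a}=X_a$, and the rest on $d$. As $\epsilon\to0$, that amount tends to $X_a-1\in(0,1)$, and $\rho_{g_l}$ tends to $Y_l$.

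Take $\epsilon>0$ small. All edges then carry positive amounts, and all goods $v_a$ and $g_l$ have ratios in $(5/4,3/2)$. Every link from $j$ to $j'$ has $\rho_j>\rho_{j'}$. So for each link and each splitter of (R), all of its goods in $H$ have larger ratios than all of its goods in $H'$. Choose $r_i$ between the two groups. The remaining old buyers are anchors, and for an anchor of $j$ we take $r_i=\rho_j$. Lemma 2.2 now gives the realization. ■

### 4.4 Hardness and the size of the utilities

**Theorem 4.2** *It is $\exists\mathbb R$-complete to decide whether a pattern of two forests is realizable with equal budgets.*

**Proof.** Membership was shown in Subsection 2.2. Apply Theorem 4.1 to the system (4). If that system has a solution, then by scaling it has solutions arbitrarily close to the origin, and the pattern is realizable. If it has no solution, the pattern is not even weakly realizable. ■

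One newcomer suffices if she may have a larger, prescribed budget. Suppose that the pattern has $q$ newcomers. Add a good $z$, replace each buyer $(\emptyset\mid J')$ by $(z\mid J')$, and add a buyer $(\emptyset\mid z)$ with budget $3q$. The proof of part (i) is unchanged. In part (ii), $\rho_z=3$ exceeds all other ratios when $\epsilon$ is small, so Lemma 2.2 still applies.

**Theorem 4.3** *For each $k\ge1$ there is a pattern $(H,H')$ with $n=O(k)$ nodes that is realizable with equal budgets and has the following property. In every weak realization with equal budgets, some edge of $H'$ carries less than $2^{-2^k}$ units of money. If the utilities are integral, then $U_{max}\ge2^{2^{\Omega(n)}}$.*

**Proof.** Apply Theorem 4.1 to the system

$$u_0-2u_0^2>0,\qquad u_{l-1}^2-u_l>0,\qquad u_l>0\qquad(l=1,\dots,k).$$

It has solutions arbitrarily close to the origin. Every solution has $0<u_0<1/2$, and hence $u_k<2^{-2^k}$.

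The inequality $u_k>0$ becomes the constraint (A) on $(u_k,u_k,u_k)$. By (6), its three links spend a total of $\tau\le3X_{u_k}-4=2u_k$ on $g_1,g_2,g_3$. So one of them spends less than $2^{-2^k}$.

If $U$ is integral, then by (1) this amount is a positive multiple of $1/w_K$, where $w_K\le nU_{max}^n$. Therefore $nU_{max}^n>2^{2^k}$. ■

Theorem 4.3 has a consequence for the weakly polynomial algorithm of [16, Section 3]. That algorithm starts with $\Delta=e_{max}/n$ and halves $\Delta$ in each phase. It stops only when every optimal edge carries at least $4n\Delta$. Since a phase makes at most $n$ augmentations [16, Theorem 3.1], the amount on an edge at the end of a phase is within $(n+1)\Delta$ of its optimal value. So the algorithm cannot stop until $\Delta$ is smaller than every positive optimal amount. It therefore needs $2^{\Omega(n)}$ phases on the second market of *every* realization of our pattern with equal budgets. By contrast, the forest of the slow example in [16, Section 4.1] is also realized by utilities equal to 1.

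## 5 Three markets with free budgets

Call a pattern of three forests *simple* if $k_3=k_2+1=k_1+2$, and each buyer has exactly one edge in each market in which she is present.

**Theorem 5.1** *It is $\exists\mathbb R$-complete to decide whether a simple pattern is realizable with free budgets. Moreover, there are realizable simple patterns with arbitrarily large $n$ for which every integral realization has $e_{max}\ge2^{2^{\Omega(n)}}$ and $U_{max}\ge2^{2^{\Omega(n)}}$.*

Write $p,p',p''$ for the three price vectors, and put $\rho_j=p'_j/p_j$ and $\sigma_j=p''_j/p'_j$. A buyer of the first market is described by her *itinerary* $(j_1,j_2,j_3)$, the goods that she buys in the three markets. In a simple pattern, each price is a sum of budgets.

**Lemma 5.1** *Suppose that, among the goods of an itinerary, $j_1$ has the strictly largest $\rho$ and $j_3$ has the strictly smallest $\sigma$. Then there are utilities for which $j_s$ is the buyer's unique best good in market $s$, for $s=1,2,3$.*

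**Proof.** Give $j_2$ the utility $p'_{j_2}$, give each other good $j$ of the itinerary the utility $(1-\eta)p'_j$, and give all remaining goods utility 0. For $\eta>0$, the unique best good in the second market is $j_2$. As $\eta\to0$, the utility per unit of money of a good $j$ of the itinerary tends to $\rho_j$ in the first market, and to $1/\sigma_j$ in the third. So a small $\eta$ works. ■

### 5.1 Product systems and their patterns

A *product system* has *early* variables $X$ and *late* variables $Y$. Each constraint has the form

$$\prod_{l=1}^qX_l\ \gtrless\ \prod_{l=1}^q(Y_l-c),\qquad q\in\{1,2\},\quad c\in\{0,1\}. \tag{7}$$

Variables may be repeated. We associate a simple pattern with such a system. Its goods lie in four tiers, which are, in order, a top good $\top$, the early goods, the late goods, and a bottom good $\bot$.

i. The two newcomers buy only $\top$. There is a buyer $(\bot,\bot,\bot)$.

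ii. Each variable has a good $v$, which is early or late as the variable is. It has three buyers $(v,\bot,\bot)$, $(\top,v,\bot)$ and $(\top,\top,v)$.

iii. Each constraint has early goods $g_1,\dots,g_q$ and late goods $h_1,\dots,h_q$, with indices taken modulo $q$. For each $l$ there are two *cycle buyers*. The first has itinerary $(g_l,h_l,\bot)$ if $c=0$, and $(g_l,h_l,h_l)$ if $c=1$. The second has itinerary $(\top,g_l,h_{l+1})$. We denote their budgets by $a_l$ and $b_l$. There are also two *fillers*, $(\top,\top,g_l)$ and $(h_l,\bot,\bot)$.

iv. A *link* from $j$ to $j'$ is a buyer $(j,j',\bot)$ if both goods are early, and a buyer $(\top,j,j')$ if both are late. If the constraint has the sign $<$, there are links from $g_l$ to the good of $X_l$, and from the good of $Y_l$ to $h_l$. If it has the sign $>$, these links are reversed.

If the links are ignored, then

$$\rho_{g_l}=b_l/a_l,\qquad\sigma_{h_l}-c=b_{l-1}/a_l. \tag{8}$$

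The two right sides have the same product over $l$.

**Lemma 5.2** *In every weak realization of this pattern, the ratios $\rho$ of the early variable goods and the ratios $\sigma$ of the late variable goods are at least 1 and solve the product system. Conversely, if the system has a solution with all variables greater than 1, the pattern is realizable.*

**Proof of the first statement.** By Lemma 2.1, all ratios are at least 1. A link from $j$ to $j'$ forces $\rho_j\ge\rho_{j'}$ if the goods are early, and $\sigma_j\ge\sigma_{j'}$ if they are late.

If a constraint has the sign $<$, its links increase $p_{g_l}$ and $p''_{h_l}$, and no other price of these goods. Therefore

$$X_l\le\rho_{g_l}<b_l/a_l,\qquad Y_l-c\ge\sigma_{h_l}-c>b_{l-1}/a_l.$$

If it has the sign $>$, the links increase $p'_{g_l}$ and $p'_{h_l}$ instead. Therefore

$$X_l\ge\rho_{g_l}>b_l/a_l,\qquad 0\le Y_l-c\le\sigma_{h_l}-c<b_{l-1}/a_l.$$

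In each case, multiplying over $l$ gives (7). ■

**Proof of the converse.** For each constraint we choose targets $\hat X_l,\hat Y_l>1$ that satisfy (7) with equality. If the sign is $<$, take $\hat Y_l$ slightly below $Y_l$, and $\hat X_l=\lambda X_l$ with $\lambda>1$. If the sign is $>$, take $\hat X_l$ slightly below $X_l$, and $\hat Y_l-c=\lambda(Y_l-c)$ with $\lambda>1$.

Put $a_1=1$, $b_l=\hat X_la_l$ and $a_{l+1}=b_l/(\hat Y_{l+1}-c)$. This is consistent around the cycle because the two products are equal. With links ignored, (8) gives $\rho_{g_l}=\hat X_l$ and $\sigma_{h_l}=\hat Y_l$.

Choose $\mu>1$ smaller than all variables and targets, and $M$ larger than all of them. Give the fillers of $g_l$ and $h_l$ the budgets $Mb_l$ and $a_l/\mu$. Give the three buyers of a variable good the budgets $1,X,MX$ if it is early, and $1,\mu,\mu Y$ if it is late.

With links ignored, each early good now has $\rho>\mu$ and $\sigma=M$. Each late good has $\rho=\mu$ and $1<\sigma<M$. Along each link, the relevant ratio strictly decreases. Give the links budgets so small that three properties persist: these strict decreases hold, early goods exceed late goods in both $\rho$ and $\sigma$, and late goods have $\rho,\sigma>1$.

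Next make the budget of $(\bot,\bot,\bot)$ so large that $\rho_\bot$ and $\sigma_\bot$ are below the ratios of all late goods. Make the budget of the first newcomer so large that $\rho_\top$ exceeds every other $\rho$. Then make the budget of the second newcomer so large that $\sigma_\top$ exceeds every other $\sigma$.

Both $\rho$ and $\sigma$ now decrease strictly from tier to tier. Every itinerary moves downward through the tiers, and only a link contains two goods of the same tier. An early link $(j,j',\bot)$ has $\rho_j>\rho_{j'}$, and a late link $(\top,j,j')$ has $\sigma_j>\sigma_{j'}$. So Lemma 5.1 applies to every itinerary. Finally, let the newcomers value only $\top$. ■

### 5.2 Proof of Theorem 5.1

On $\Omega=(0,\infty)$, use the operations $ab/d$ and $a+1$. Let $\Sigma$ be a system of inequalities $F>F'$ between formulas in these operations. Its bracketed system has constraints of the forms $zd\gtrless ab$, $z\gtrless a+1$ and $z>a$. Declare all its variables early. With new late variables, replace these constraints by

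$$zd\gtrless Y_1Y_2\gtrless ab;\qquad z\gtrless Y,\ \ Y-1\gtrless a;\qquad z>Y>a.$$

The result is a product system. Its constraints imply the bracketed ones, and every solution of the bracketed system in $(1,\infty)$ extends to a solution of it in $(1,\infty)$.

By Lemmas 2.3 and 5.2, we obtain a simple pattern, of size linear in that of $\Sigma$, with two properties. Every weak realization gives a solution of $\Sigma$ whose variables are price ratios, and so are at least 1. The pattern is realizable if $\Sigma$ has a solution at which all variables and subformulas exceed 1.

**Proof of completeness.** Introduce two further variables $A$ and $Z$. For any formula $f$, the identity

$$f+\frac{XY}{Z^2}=\Big(f\cdot\frac ZX\cdot\frac ZY+1\Big)\cdot\frac XZ\cdot\frac YZ \tag{9}$$

adds the term $XY/Z^2$ in five operations. Divide both sides of (4) by $Z^2$ and add $A$. Each side is then a formula, obtained from $A$ by three applications of (9). Let $\Sigma$ be the resulting system.

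A solution of $\Sigma$ solves (4). Conversely, translate a solution of (4) so that all coordinates exceed 1, and take $Z=2$. Every subformula that contains $A$ tends to infinity with $A$, and the other subformulas are variables. So all of them exceed 1 when $A$ is large. The pattern is therefore realizable exactly when (4) is solvable. Membership in $\exists\mathbb R$ was shown in Subsection 2.2. ■

**Proof of the lower bounds.** Let $\Sigma$ be the system

$$A+\frac{X_0Z}{Z^2}>(A+1)+1,\qquad X_l>\frac{X_{l-1}X_{l-1}}Z\qquad(l=1,\dots,k),$$

where the first formula is expanded by (9). Take $Z=2$ and $X_0=5$, and take $A$ and each successive $X_l$ large. This shows that the pattern, which has $n=O(k)$ nodes, is realizable.

In any realization, $X_0/Z>2$ and $Z\ge1$. Hence $X_k>2^{2^k}$. But $X_k$ is a ratio of two nonempty sums of budgets. If the budgets are integral, it follows that $ne_{max}>2^{2^k}$.

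By Theorem 3.2, integral utilities that realize the pattern also do so with integral budgets of $O(n^3\log(2U_{max}))$ bits. Applying the last inequality to those budgets gives $\log U_{max}\ge2^{\Omega(n)}$. ■

## 6 Summary

We asked which optimal edge sets a linear Fisher market can pass through as buyers join. With equal budgets, the question is trivial for one forest and $\exists\mathbb R$-complete for two. With free budgets, it is solvable in linear time for two forests and $\exists\mathbb R$-complete for three. In both hard cases, the forests alone can force integral data of exponential length.

Our construction with equal budgets lets many buyers join at once, while our constructions with one newcomer per step give her a large budget. We leave open the case in which all budgets are equal and the forest is observed after every single arrival.
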